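# Reversing a Camera-Guided Platoon without Shunting: Tight Bounds on the Curvature of Unannounced Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar platoon of $N$ unicycles whose leader backs up at constant speed and does not announce its steering. Every follower must keep its bearing error and its relative spacing error within a small tolerance $\rho$, and must never shunt, that is, drive forward. We determine, up to absolute constants, the largest curvature of the leader that a causal controller can accommodate. With unit desired spacing and no input limits, it is of order $\rho/N+\rho^3$, whereas curvature $\rho$ can be followed in forward motion for every $N$. If the followers' speed is limited to $\nu$ times that of the leader, with $2\le\nu\le1/(2\rho)$, the order is $\rho/N+\min\{\rho^3,\rho\nu^2/N\}$. The impossibility part holds even for centralized controllers. The matching protocol is decentralized, assumes exact camera measurements, and starts from a formation of its own choice, in which the followers meander on purpose. Finally, for $1\ll N\ll\rho^{-2}$ and no input limits, the centralized optimum is $(2+o(1))\rho/N$.

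## I. Introduction

A central aim of platoon control is to obtain guarantees that do not deteriorate as vehicles are added. For planar unicycles with forward-looking cameras, Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos [1] confine all distance and bearing errors to arbitrarily narrow funnels, whatever the number of vehicles. Their theorem admits any bounded leader velocity, including a negative one. It does not, however, constrain the relative headings. When the leader backs up, the platoon may therefore fold while every error stays in its funnel. We ask how far the guarantee of [1] can be strengthened by the requirement that all followers back up with the leader.

Most scalability results concern longitudinal or forward motion. Funnel controllers for longitudinal platoons are developed in [2], [3], and an impossibility theorem for homogeneous nonlinear chains is proved in [4]. In the plane, visibility maintenance for chains of forward-moving vehicles is studied in [5]. The recent work [6] shows, for a linear model, that a feedback-feedforward strategy with onboard sensing cannot attenuate lateral errors along the string. Backward tracking of a vehicle appears in [7]. Reversing is also a classical topic for trailers [8], [9], where the head vehicle is steered so as to stabilize the chain. In our problem its steering is a disturbance.

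Two known ideas are close to ours. First, exact tracking with unstable internal dynamics calls for preview of the reference [10]. Our impossibility theorem quantifies this for a nonlinear chain with a tolerance at every link. Second, a curve can be lengthened by superposing oscillations, as in the corrugations of Nash and Kuiper [11]. Our construction uses corrugations to raise the speed along the platoon. We know of no earlier bound on the curvature of a reversing platoon that applies to all causal controllers.

The contributions are the following.

- We prove an explicit curvature bound for every causal controller that reverses a platoon without shunting. For the seven-follower example of [1], it forces a turning radius of at least 109 m.
- For small tolerances and exact measurements, we match this bound up to constants with a decentralized protocol. In particular, platoons of every length can be reversed, from suitable initial formations, at curvature of order $\rho^3$ and at no larger order.
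- We find the sharp constant for centralized control in the range $1\ll N\ll\rho^{-2}$.

Section II formulates the problem. Section III presents the protocol and proves the bounds. Section IV evaluates them on the example of [1], and Section V concludes.

## II. Problem Statement

Identify the plane with $\mathbb C$, and let $\mathrm j$ be the imaginary unit. As in [1], the leader $i=0$ and the followers $i=1,\dots,N$ obey
$$\dot p_i=v_ie^{\mathrm j\varphi_i},\qquad \dot\varphi_i=\omega_i .$$
The distance $d_i$ and the bearing $\beta_i$ are defined by $p_{i-1}-p_i=d_ie^{\mathrm j(\varphi_i+\beta_i)}$. Let $T_i=-e^{\mathrm j\varphi_i}$ be the backward direction of vehicle $i$. Whenever $v_i\le0$,
$$\dot p_i=|v_i|T_i,\qquad p_i-p_{i-1}=d_ie^{\mathrm j\beta_i}T_i. \tag{1}$$
We choose units in which the desired spacing and the leader's speed equal one.

**Assumption A1.** The leader has $v_0\equiv-1$. Its steering $\omega_0$ is an arbitrary smooth function with $|\omega_0|\le\kappa$ that vanishes for $t\le0$.

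We take $p_0(t)=t$ for $t\le0$, and note that $\ddot p_0=\mathrm j\omega_0T_0$.

A *causal protocol* assigns to each such $\omega_0$ follower trajectories on $[0,\infty)$, with continuous inputs, so that the state at time $t$ depends only on the restriction of $\omega_0$ to $(-\infty,t]$. Memory, communication and centralized computation are allowed. The initial formation is part of the design, and the followers' angular velocities are not limited.

Given a tolerance $\rho$ and a speed limit $\nu\in[1,\infty]$, the objective is
$$|d_i-1|\le\rho,\qquad|\beta_i|\le\rho,\qquad-\nu\le v_i\le0,\qquad i=1,\dots,N, \tag{2}$$
for all $t\ge0$ and every leader satisfying A1. We write $\kappa^*(N,\rho,\nu)$ for the supremum of the values of $\kappa$ for which some causal protocol achieves (2).

The sign condition in (2) is the counterpart of the segment-platooning condition that excludes jackknifing in trailers [12]. Indeed, with $\gamma_i=\varphi_i-\varphi_{i-1}$, constant spacing means
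$$v_i\cos\beta_i=v_{i-1}\cos(\gamma_i+\beta_i).$$
The two velocities then acquire opposite signs exactly when the angle between the predecessor's axis and the line of sight exceeds $\pi/2$.

*Remark 1.* Behind a forward-moving leader, the followers may use $p_i(t)=p_0(t-i)$. For $\kappa\le1$ this gives $|\beta_i|\le\kappa$ and $\cos\kappa\le d_i\le1$, so $\kappa=\rho$ is admissible for every $N$. In reverse, $p_i(t)=p_0(t+i)$ does equally well but is not causal. Thus the limitations below arise from reversing and lack of preview together.

*Remark 2.* Freeze the funnels of [1] at their limits. Near $\beta_1=0$, the steering law of [1] is then $\omega_1\approx k\beta_1$ with $k>0$. Linearizing about straight reversing at distance $d$ gives
$$\dot\beta_1=-k\beta_1+\gamma_1/d,\qquad\dot\gamma_1=k\beta_1.$$
The determinant is $-k/d$, so this motion is unstable for all gains.

## III. Control Design

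The design attaches a moving pattern to the leader's frame. If vehicle $i$ occupies the point $q_i(t)$ of that frame, then $p_i=p_0+q_iT_0$ and
$$\dot p_i=T_0\,(1+\dot q_i+\mathrm j\omega_0q_i).$$
The unknown steering deflects this velocity by an angle of order at most $\kappa|q_i|/|1+\dot q_i|$. In the straight formation $q_i=i$, the deflection is about $\kappa i$. We reduce it by letting the followers meander, which makes them faster and brings them closer to the leader.

For an amplitude $a\ge0$ and a phase $\theta\in\mathbb R$, define
$$U(a,\theta)=\operatorname{sech}(a\sin\theta)+\mathrm j\tanh(a\sin\theta),$$
$$\frac1{S(a)}=\frac1{2\pi}\int_0^{2\pi}\operatorname{sech}(a\sin\theta)\,d\theta,\qquad
\Gamma(a,\theta)=S(a)\int_0^\theta U(a,\sigma)\,d\sigma .$$
Then $|U|=1$ and $\operatorname{Re}U>0$. The function $S$ increases continuously from $1$ to $\infty$. Moreover, $\Gamma(0,\theta)=\theta$, and $\Gamma(a,\theta)-\theta$ is $2\pi$-periodic in $\theta$.

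### A. Decentralized Control Protocol

**Step I.** *Select the pattern.* Put $R=K_1/\rho$, where $K_1$ is a large absolute constant fixed in the proof of Theorem 2. Choose a maximal amplitude $A$ and a drift $\delta$ as follows.

| Speed limit | Amplitude | Drift |
|---|---|---|
| $2\le\nu\le1/(2\rho)$ | $S(A)=\nu/2$ | $\delta=0$ |
| $2R\le\nu<\infty$ | $S(A)=R$ | $\delta=1/R$ |
| $\nu=\infty$ | $A=\infty$ | $\delta=0$ |

For a real index $u\ge0$, and with $x_+=\max\{x,0\}$, set
$$a(u)=\min\{u/R^2,A\},\qquad\tau(u)=\int_0^u\frac{ds}{R\,S(a(s))},$$
$$P(u,t)=R\,\Gamma\big(a(u),\,t/R+\tau(u)\big),\qquad q_i(t)=P(i,t)-t-\delta\,(i-AR^2)_+ . \tag{3}$$
Each $q_i$ is smooth and periodic, and $q_0\equiv0$.

**Step II.** *Generate a reference.* Vehicle $i$ obtains its own pose by integrating its inputs, and obtains $p_{i-1}=p_i+d_ie^{\mathrm j(\varphi_i+\beta_i)}$ from its camera. Vehicle $1$ sets $\hat z_0=p_0$, while vehicle $i\ge2$ integrates
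$$\dot{\hat z}_{i-1}=\frac{p_{i-1}-\hat z_{i-1}}{q_{i-1}(t)}. \tag{4}$$
For a small $\varepsilon>0$, vehicle $i$ then computes $z_i$ and $\zeta_i$ from
$$\Big(1+\varepsilon\frac d{dt}\Big)^3z_i=\hat z_{i-1},\qquad\zeta_i=z_i+q_i\dot z_i. \tag{5}$$

**Step III.** *Apply the inputs*
$$v_i=-|\dot\zeta_i|,\qquad\omega_i=\operatorname{Im}(\ddot\zeta_i/\dot\zeta_i). \tag{6}$$

The filter states are initialized as in the straight run $\hat z_i(t)=z_i(t)=t-3i\varepsilon$. The initial formation is $p_i(0)=\zeta_i(0)$, $T_i(0)=\dot\zeta_i(0)/|\dot\zeta_i(0)|$.

*Remark 3.* The filter (5) supplies three derivatives of $z_i$, so (6) requires no differentiation of measurements. Equations (4)–(6) are invariant under rotations and translations, so no common frame is needed. Each follower uses its own camera, its index and the time $t$, and nothing is communicated.

### B. Performance Analysis

We begin with the impossibility result, which allows arbitrary spacing bounds and an arbitrary transient. For $\kappa>0$, let
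$$f(L)=\int_0^L\sin\big(\min\{\kappa s,\pi/2\}\big)\,ds .$$
This is the sideways displacement of a leader that turns through a right angle as quickly as it can and then goes straight.

**Theorem 1.** *Let $0<\rho<\pi/2$, $0<d_-\le d_+$, $\nu\in[1,\infty]$ and $t_0\ge0$. Suppose that a causal protocol guarantees*
$$d_-\le d_i\le d_+,\qquad|\beta_i|\le\rho,\qquad-\nu\le v_i\le0,\qquad i=1,\dots,N,$$
*for all $t\ge t_0$ and every leader satisfying A1. Then, for $n=1,\dots,N$,*
$$f(L_n)\le n\,d_+\tan\rho,\qquad\text{where}\quad L_n=d_-\max\Big\{\sum_{l=0}^{n-1}\cos^l\rho,\ \frac n\nu\Big\}. \tag{7}$$

*Proof.* Let the leader go straight until $t_0$. Shift time and space so that this instant is $t=0$, with $p_0(0)=0$ and $T_0(0)=1$. Write $y_i=\operatorname{Im}p_i$. By causality, $y_n(0)$ does not depend on the subsequent steering. We assume $y_n(0)\le0$, the other case being symmetric.

Fix $\eta\in(0,1)$. Let $\arg T_0(t)$ be the convolution of $\min\{\kappa t_+,\pi/2\}$ with a smooth probability density supported in $[0,\eta]$. This leader is admissible, and $y_0(t)\ge f(t)-\eta$. Put
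$$\lambda=(1-\eta)f'(L_n)\in(0,1),\qquad G_0(t)=y_0(t)-\lambda t.$$
Then $G_0(t)\to\infty$ as $t\to\infty$. Since $f$ is nonnegative and convex,
$$G_0(t)\ge(1-\eta)\big(f(t)-f'(L_n)t\big)-\eta\ge(1-\eta)f(L_n)-\lambda L_n-\eta. \tag{8}$$

We shall construct functions $G_i$ on $[0,\infty)$ with $G_i(0)=y_i(0)$ and
$$\min G_n\ge\min G_0+\lambda L_n-n\,d_+\tan\rho. \tag{9}$$
Since $\min G_n\le y_n(0)\le0$, inequalities (8) and (9) give (7) as $\eta\to0$.

For $|\beta|\le\rho$ we have
$$|e^{\mathrm j\beta}-\sec\rho|^2=1-2\cos\beta\sec\rho+\sec^2\rho\le\tan^2\rho.$$
Hence (1) implies
$$y_i-y_{i-1}\ge d_i\,(\sec\rho\,\operatorname{Im}T_i-\tan\rho). \tag{10}$$
We distinguish two cases, according to which term attains the maximum in (7).

*Case A: the first term.* Let $m_i(t)=\int_0^t|v_i|$, so that $m_0(t)=t$. Projecting the relative velocity on the line of sight gives $\dot d_i\ge\dot m_i\cos\rho-\dot m_{i-1}$. Define
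$$\lambda_i=\lambda\cos^i\rho,\qquad G_i=y_i-\lambda_im_i.$$
Integrating the inequality for $\dot d_i$ yields
$$G_i(t)-G_{i-1}(t)\ge y_i(t)-y_{i-1}(t)-\lambda_{i-1}\big(d_i(t)-d_i(0)\big). \tag{11}$$
The right side is bounded, so $G_i\to\infty$ by induction. Let $t_i$ be the last time at which $G_i$ attains its minimum.

We claim that $\operatorname{Im}T_i(t_i)\ge\lambda_i$. Otherwise, $\dot G_i=|v_i|(\operatorname{Im}T_i-\lambda_i)$ would be nonpositive just after $t_i$, contrary to the choice of $t_i$. Evaluating (10) and (11) at $t_i$ now gives
$$\begin{aligned}\min G_i&\ge\min G_{i-1}+d_i(t_i)(\lambda_{i-1}-\tan\rho)-\lambda_{i-1}\big(d_i(t_i)-d_i(0)\big)\\&\ge\min G_{i-1}+\lambda_{i-1}d_--d_+\tan\rho .\end{aligned}$$
Summing over $i$ proves (9).

*Case B: the second term.* Here $\nu<\infty$. Let $G_i=y_i-\lambda t$, which tends to infinity because $y_i-y_0$ is bounded. At a minimizer we have $\dot G_i\ge0$, and thus $\operatorname{Im}T_i\ge\lambda/\nu$. By (10),
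$$\min G_i\ge\min G_{i-1}+\lambda d_-/\nu-d_+\tan\rho.$$
Summation again gives (9). ∎

Two lemmas prepare the converse. The first shows that Steps II and III realize a given pattern.

**Lemma 1.** *Let $q_0\equiv0$, and let $q_1,\dots,q_N$ be smooth periodic functions with $\operatorname{Re}q_i>0$. Suppose that $1+\dot q_i+\mathrm jwq_i\ne0$ for all $t$ and all $w\in[-\kappa,\kappa]$. Then, under A1 and for small $\varepsilon$, the protocol (4)–(6) is well defined and yields $v_i<0$ and*
$$p_i=p_0+T_0\big(q_i+O(\varepsilon)\big),\qquad\dot p_i=T_0\big(1+\dot q_i+\mathrm j\bar\omega_iq_i+O(\varepsilon)\big), \tag{12}$$
*where $\bar\omega_i(t)\in[-\kappa,\kappa]$. The implied constants may depend on $N$, $\kappa$ and the pattern, but not on $t$ or $\omega_0$.*

*Proof.* Let $\mu_i$ be the impulse response of $(1+\varepsilon s)^{-3i}$. It is a probability density on $[0,\infty)$ with mean $3i\varepsilon$. Consider the signals
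$$z_i=\mu_i*p_0,\qquad\bar\omega_i=\mu_i*\omega_0.$$
Since $p_0$ is $1$-Lipschitz and $T_0$ is $\kappa$-Lipschitz,
$$|z_i-p_0|\le3i\varepsilon,\qquad|\dot z_i-T_0|\le3i\varepsilon\kappa,\qquad|\ddot z_i-\mathrm j\bar\omega_iT_0|\le3i\varepsilon\kappa^2 .$$
Thus $\zeta_i=z_i+q_i\dot z_i$ satisfies (12) in place of $p_i$. By periodicity and compactness, $\dot\zeta_i$ is bounded away from zero for small $\varepsilon$.

It remains to check that these are the closed-loop signals. Suppose that $\hat z_{i-1}=z_{i-1}$, which holds for $i=1$ with $z_0=p_0$. Then (5) produces the above $z_i$. Under (6), the unit vectors $T_i$ and $\dot\zeta_i/|\dot\zeta_i|$ have the same initial value and the same angular velocity. Hence $\dot p_i=\dot\zeta_i$ and $p_i=\zeta_i$. Consequently, $z_i$ solves equation (4) of the next vehicle, and $\hat z_i=z_i$ by uniqueness. ∎

*Remark 4.* For the straight pattern $q_i=i$, Lemma 1 gives
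$$d_i=1+O(\varepsilon),\qquad|\beta_i|\le\arctan(\kappa N)+O(\varepsilon),\qquad|v_i|\le\sqrt{1+\kappa^2N^2}+O(\varepsilon).$$
Therefore every $\kappa<\tan\rho/N$ is achieved by a decentralized protocol when $\nu\ge\sec\rho$.

**Lemma 2.** *There is an absolute constant $K\ge1$ such that, for all $a\ge0$ and all $\theta$,*
$$\frac{1+a}K\le S(a)\le K(1+a),\qquad|\partial_a\Gamma|\le K,\qquad|\partial_a\operatorname{Re}\Gamma|\le\frac K{S(a)},\qquad|\operatorname{Re}\Gamma-\theta|\le\frac\pi2 .$$

*Proof.* We use $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$ and $e^{-x}\le\operatorname{sech}x\le2e^{-x}$ for $x\ge0$. These give the bounds on $S$. Since $|\partial_aU|=|\sin\theta|\operatorname{sech}(a\sin\theta)$, they also give
$$\int_0^{2\pi}|\partial_aU|\,d\theta=O\big((1+a)^{-2}\big)=O(S^{-2}).$$
It follows that $(1/S)'=O(S^{-2})$, that is, $S'=O(1)$.

The function
$$\partial_a\Gamma=S'\int_0^\theta U\,d\sigma+S\int_0^\theta\partial_aU\,d\sigma$$
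is periodic in $\theta$, so we may take $\theta\in[0,2\pi]$. Its first term is $O(1)$ and has real part $O(1/S)$. Its second term is $O(1/S)$.

Finally, $\operatorname{Re}\Gamma$ increases with $\theta$ and, by symmetry, equals $\theta$ at every multiple of $\pi/2$. ∎

We can now state the main result.

**Theorem 2.** *There are absolute constants $c,C,\rho_0>0$ such that, for all $N\ge1$ and $0<\rho\le\rho_0$,*
$$c\,\Phi\le\kappa^*(N,\rho,\nu)\le C\,\Phi,\qquad
\Phi=\begin{cases}\dfrac\rho N+\min\Big\{\rho^3,\dfrac{\rho\nu^2}N\Big\}&\text{if }2\le\nu\le\dfrac1{2\rho},\\[3mm]\dfrac\rho N+\rho^3&\text{if }\dfrac C\rho\le\nu\le\infty.\end{cases}$$
*The lower bound is attained by the decentralized protocol (3)–(6). If $2\le\nu\le1/(2\rho)$ or $\nu=\infty$, this protocol also keeps every two vehicles, successive or not, at distance at least $1/3$.*

*Proof.* We first derive the upper bound, then examine the geometry of the pattern, and finally close the loop. Apart from the terms $O(\varepsilon)$, all implied constants are absolute.

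*Phase A.* Apply Theorem 1 with $d_\pm=1\pm\rho$. Write $f(L)=L\,F(\kappa L)$. The function $F$ is strictly increasing, $F(\pi/2)=2/\pi$, and
$$F(x)=\frac{1-\cos x}x\ge\frac{4x}{\pi^2}\qquad\text{for }0<x\le\pi/2.$$
Inequality (7) reads
$$F(\kappa L_n)\le r_n:=\frac{n(1+\rho)\tan\rho}{L_n}. \tag{13}$$
Hence $\kappa\le\pi^2r_n/(4L_n)$ whenever $r_n\le2/\pi$.

First take $n=\min\{N,\lfloor\rho^{-2}\rfloor\}$. For $l<n$ we have $\cos^l\rho\ge1-l\rho^2/2\ge1/2$. So, for small $\rho_0$, $L_n\ge n/4$ and $r_n=O(\rho)$. For every $\nu$, this gives
$$\kappa^*=O(\rho/n)=O(\rho/N+\rho^3).$$

If $\nu\le1/(2\rho)$, take also $n=N$. Then $L_N\ge(1-\rho)N/\nu$ and $r_N\le\nu\rho\,(1+O(\rho))\le2/\pi$. Thus $\kappa^*=O(\rho\nu^2/N)$. The two estimates prove the upper bounds.

*Phase B.* Fix $t$, and regard $U$ and $S$ as functions of $u$ through the arguments in (3). We have $0\le a'\le R^{-2}$, $|\partial_aU|\le1$ and $|\partial_\theta U|\le a$. Differentiating (3) gives
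$$\partial_tP=SU,\qquad\partial_uP=U+Ra'\,\partial_a\Gamma,$$
the latter except at $u=AR^2$. By Lemma 2,
$$|\partial_uP-U|\le K/R,\qquad\operatorname{Re}\partial_uP\ge\operatorname{Re}U-K\tau',\qquad|\partial_uU|\le2K/R. \tag{14}$$
Let $U_i$ and $S_i$ be the values at $u=i$. Since $\delta\le1/R$, a sufficiently large $K_1$ ensures
$$1+\dot q_i=S_iU_i,\qquad|q_i-q_{i-1}-U_i|\le\rho/4. \tag{15}$$

Next we claim that, for integers $0\le i<l\le N$,
$$|P(l,t)-P(i,t)|\ge\tfrac12,\qquad\operatorname{Re}\big(P(l,t)-t\big)\ge\tfrac12. \tag{16}$$
Put $D=P(l,t)-P(i,t)$ and $\Delta=\tau(l)-\tau(i)$. At least one of the following cases occurs.

1. $\Delta\ge2\pi$. Lemma 2 gives $\operatorname{Re}D\ge R(\Delta-\pi)\ge1/2$.
2. $|U-U_i|\le1/4$ throughout $[i,l]$. For $R\ge4K$, (14) gives $|D-(l-i)U_i|\le(l-i)/2$, and so $|D|\ge1/2$. If $i=0$, then $U_0=1$ and $\operatorname{Re}D\ge1/2$.
3. $\Delta<2\pi$, and $U$ sweeps an arc of length at least $1/4$. This arc lies in the right half of the unit circle and is traversed at speed at most $2K/R$. Therefore
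$$\operatorname{Re}D\ge\int_i^l\operatorname{Re}U\,du-K\Delta\ge\frac R{2K}\Big(1-\cos\frac14\Big)-2\pi K,$$
which is at least $1/2$ for large $K_1$.

Since $P(0,t)=t$, this proves (16). In particular, $\operatorname{Re}q_i>0$ for $i\ge1$ whenever $\delta=0$ or $i\le AR^2$.

For $i>AR^2$, put $\theta=t/R+\tau(i)$. Then
$$q_i=R\tau(AR^2)+\Big(\frac1{S(A)}-\delta\Big)(i-AR^2)+R\big(\Gamma(A,\theta)-\theta\big). \tag{17}$$
If $\delta=1/R$, the middle term vanishes. In that case $A\ge R/K-1\ge1$, so
$$\operatorname{Re}q_i\ge R^2/S(1)-\pi R/2>0$$
for large $K_1$. We now fix $K_1$. Thus $\operatorname{Re}q_i>0$ for all $i\ge1$ in every case.

It remains to estimate $\Lambda=\max_{i,t}|q_i|/S_i$. By (15), $|q_i|\le2i$, and hence $\Lambda\le2N$. For $i\le AR^2$ we have $S_i\ge i/(KR^2)$, so $|q_i|/S_i\le2KR^2$. For $i>AR^2$, the three terms of (17) are bounded by $AR^2$, $N/S(A)$ and $KRA$, respectively, while $S_i=S(A)\ge A/K$. Consequently,
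$$\Lambda=O\big(\min\{N,\ \rho^{-2}+N/\nu^2\}\big) \tag{18}$$
in the first row of the table. In the other two rows, (18) holds without the term $N/\nu^2$.

*Phase C.* Take $\kappa=\rho/(4\Lambda)$. By (18), $\kappa\ge c\Phi$. For $|w|\le\kappa$, (15) gives
$$\Big|\frac{1+\dot q_i+\mathrm jwq_i}{S_i}-U_i\Big|\le\frac\rho4 ,$$
so Lemma 1 applies. For small $\varepsilon$, both
$$\frac{p_i-p_{i-1}}{T_0}\qquad\text{and}\qquad\frac{\dot p_i}{S_iT_0}$$
lie within $\rho/3$ of the unit vector $U_i$. It follows that
$$|d_i-1|\le\rho/3,\qquad|\beta_i|\le2\arcsin(\rho/3)\le\rho,\qquad0<-v_i\le2S_i\le\nu .$$
This is (2). Taking $C\ge2K_1$ ensures that the table covers all the stated values of $\nu$. Finally, when $\delta=0$, (12) and (16) show that all pairwise distances are at least $1/2-O(\varepsilon)\ge1/3$. ∎

*Remark 5.* The exponent three has the same origin in both halves of the proof. Up to a bounded term, each link can increase the distance travelled by at most the factor $\sec\rho\approx1+\rho^2/2$. The first $\rho^{-2}$ followers therefore cannot sustain speeds much above the leader's, and they impose the bound $\rho/N$ with $N=\rho^{-2}$. Beyond them, the meander lets the speed grow in proportion to the index, which offsets the growing lever arm.

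When little speed can be gained along the platoon, Theorem 1 is asymptotically exact.

**Theorem 3.** *Let $N\to\infty$ and $\rho\to0$, with $\nu\ge1+\rho$. If either $N\rho^2\to0$ or $\nu\to1$, then*
$$\kappa^*(N,\rho,\nu)=(2+o(1))\,\frac\rho N .$$

*Proof.* Under either hypothesis, $L_N=(1+o(1))N$ and $r_N=(1+o(1))\rho$. Since $F(x)\sim x/2$ as $x\to0$, (13) gives the upper bound. For the lower bound we construct a centralized protocol that postpones part of each correction.

*Phase A.* Fix $\eta\in(0,1/4)$. Implied constants below may depend on $\eta$. Choose a smooth $b\ge0$ such that
$$b(s)\le(s-\tfrac12)_+\ \text{ for all }s,\qquad b(s)\ge s-\tfrac12-\eta\ \text{ for }s\le1,\qquad b(s)=0\ \text{ for }s\ge1+\eta.$$
Choose also a smooth nondecreasing $H$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\eta,\infty)$. Put
$$h(s,x)=b(s)\,H(s+x-1-\eta).$$
Then $h(s,0)=0$.

Let $x\in[0,1]$. Since $h(x,x)=b(x)$ for $x\ge\frac12+\eta$, we have $0\le x-h(x,x)\le\min\{x,\frac12+\eta\}$. Since $\partial_xh$ vanishes for $s>1+2\eta-x$, we also have $\int|\partial_xh|\,ds\le(\frac12+2\eta-x)_+$. Hence
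$$|x-h(x,x)|+\int_x^\infty|\partial_xh(s,x)|\,ds\le\tfrac12+2\eta. \tag{19}$$

*Phase B.* Take
$$\kappa=\frac{(1-\eta)\rho}{(\frac12+2\eta)N}.$$
For $u\in[0,N]$ and $x=u/N$, define
$$Q(u,t)=p_0(t)+uT_0(t)-N^2\int_0^\infty h(x+\sigma,x)\,\ddot p_0(t-N\sigma)\,d\sigma . \tag{20}$$
Note that $Q(0,t)=p_0(t)$. Substituting $s=x+\sigma$ and differentiating, we obtain
$$(\partial_t-\partial_u)Q=N\big(x-h(x,x)\big)\ddot p_0(t)+N\int_x^\infty\partial_xh(s,x)\,\ddot p_0(t+u-Ns)\,ds . \tag{21}$$
By (19), $|\partial_tQ-\partial_uQ|\le(1-\eta)\rho$.

In the integral of (20), derivatives in $u$ fall on $h$ alone, and only $\sigma\le2$ contributes. Thus $\partial_u^2Q=O(\kappa)$. Moreover, for $0\le\sigma\le2$,
$$\ddot p_0(t-N\sigma)=\mathrm j\,\omega_0(t-N\sigma)\,T_0(t)\big(1+O(\rho)\big).$$
By (20) and (21), both $\partial_uQ/T_0$ and $\partial_tQ/T_0$ therefore have real part $1+O(\rho^2)$ and imaginary part $O(\rho)$.

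Let vehicle $i$ back along $p_i(t)=Q(i,t)$. Its inputs are continuous, and its state at time $t$ depends only on the steering up to time $t$. The preceding estimates give $d_i=1+O(\rho^2)$, $|v_i|=1+O(\rho^2)$ and
$$|\dot p_i-(p_i-p_{i-1})|\le(1-\eta)\rho+O(\rho/N).$$
So (2) holds for all large $N$ and small $\rho$. Letting $\eta\to0$ completes the proof. ∎

## IV. Numerical Example

We evaluate the bounds in closed form for the specifications used in [1]. There are $N=7$ followers with desired spacing $0.75$ m. The distance funnel converges to $[0.714375,\,0.8125]$ m, and the bearing funnel converges to $\pm1.15^\circ$.

Apply Theorem 1 with $\nu=\infty$ and let $t_0\to\infty$. Then $L_7\approx4.998$ m and $7d_+\tan\rho\approx0.1142$ m, so (7) gives
$$\kappa<0.00915\ \mathrm m^{-1}.$$
Thus, if the reversing leader may make unannounced turns of radius 109 m, no causal controller can guarantee these funnels without some follower driving forward. This holds regardless of gains, actuators and communication.

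Conversely, Remark 4 provides a decentralized protocol for all turning radii of at least 262 m. For comparison, the same platoon, which is 5.25 m long, can drive forward around a circle of radius 19 m within the same funnels.

## V. Conclusions

The guarantee of [1] is independent of the platoon length, but it cannot be extended without loss to exclude shunting behind a reversing leader. For small $\rho$ and without preview or input limits, the largest admissible curvature is of order $\rho/N+\rho^3$. A decentralized protocol attains this order, and speeds of order $1/\rho$ suffice for it.

Several questions remain open. Our constructions assume exact measurements and a prescribed initial formation, and we make no claim about their robustness. For finite $\nu\ge C/\rho$, we have not shown that non-successive vehicles stay apart. The exact location of the transition in $\nu$, between $1/(2\rho)$ and $C/\rho$, is also unknown, as is the benefit of allowing a limited amount of shunting.
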